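# A Sharp Threshold for Spurious Minimizers of Smoothing Exact Penalty Functions under Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We apply Liu's smoothing of the $p$-th power exact penalty function to programs with complementarity constraints, solving the subproblems locally. We assume MPCC-LICQ at a feasible limit point, and a regular smoothing function whose $p$-th power has a left tail of order $|t|^{-q}$. Let the smoothing parameter $r$ tend to zero, and let the penalty parameter $\beta\ge1$ tend to infinity if $p=1$. The limits are governed by $\Theta=\beta^{1/p}r^{p(2+q)-1}$. If $\Theta\to0$, limits of local minimizers are M-stationary, and S-stationary under a strong second-order condition. If $\Theta\to\infty$, every strict local minimizer of the tightened problem is such a limit, even if it is a local maximizer of the original problem. For the adaptive algorithm we find the exact condition on the update factors that guarantees M-stationarity for bounded runs with feasible MPCC-LICQ accumulation points. For the Chen–Harker–Kanzow–Smale function no factors satisfy it when $p\le\sqrt2-1$. For the softplus function all factors do.**

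***Index Terms*—Smoothing penalty function, Complementarity constraints, Spurious local minimizer, M-stationarity.**

## I. Introduction

Equilibrium conditions in engineering and economics lead to the mathematical program with complementarity constraints (MPCC)

$$(P)\qquad\begin{array}{ll}\min&f_0(x)\\ \text{s.t.}&g_i(x)\le0,\quad i\in I,\\ &-G_j(x)\le0,\ -H_j(x)\le0,\ G_j(x)H_j(x)\le0,\quad j\in J.\end{array}$$

Here $I$ and $J$ are finite, all functions are twice continuously differentiable on $R^n$, and $\inf f_0>0$. We list the constraint functions as $f_1,\dots,f_m$. An equality $G_j=0$ is covered by taking $H_j\equiv1$.

In [1], Liu smoothed the $p$-th power penalty function of [2] by

$$L_{p,1}(x,\beta,r)=\Big\{f_0^p(x)+r^p\sum_{i=1}^m\Big[\phi\Big(\frac{\beta^{1/p}f_i(x)}{r}\Big)\Big]^p\Big\}^{1/p},\qquad 0<p\le1,$$

where $\phi$ is a convex approximation of $t^+=\max\{t,0\}$. His algorithm is related to that of Gonzaga and Castillo [3]. Its analysis needs a condition of Mangasarian–Fromovitz type, which fails at every feasible point of an MPCC, and MPCCs are named in [1] as a subject for future work.

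Smoothing is meant to allow gradient and Newton methods, and these find local minimizers. We therefore ask: *can the smoothing itself create local minimizers that persist as $r\to0$ and converge to wrong points?*

Earlier work suggests that it cannot. Under MPCC-LICQ, Scholtes [4] proved that his regularization has C-stationary limits, and M-stationary limits under second-order conditions. Hu and Ralph [5] obtained similar results for penalty methods, and Andreani, Secchin and Silva [6] treated a second-order augmented Lagrangian method. In [7], Yang and Huang obtained S-stationary limits for a lower-order penalty method under second-order conditions and upper level strict complementarity. In [8], Leyffer, López-Calva and Nocedal obtained C-stationary limits for a penalty method with a logarithmic barrier.

Failures are known for other reasons. Kanzow and Schwartz [9] showed that several relaxation methods guarantee only weak stationarity when their subproblems are solved inexactly. Birgin and Martínez [10] gave counterexamples for a method that keeps the complementarity constraints in the subproblems, together with a modification that has S-stationary limits.

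In this paper we show that, for $L_{p,1}$, even exact local minimizers can converge to points that are not C-stationary, and we find when this happens. Near a point with $G_j=H_j=0$, a power-law tail of $\phi^p$ pushes $(G_j,H_j)$ away from the axes, while the product term pushes it back. The resulting well shrinks to the point, but its slopes have order $\Theta^{1/(2+q)}$. If $\Theta\to\infty$, no objective can tilt the well enough to remove it.

Section II gives the assumptions and the algorithm. Section III treats the case $\Theta\to0$. Section IV constructs the spurious minimizers and derives the threshold for the algorithm. Section V concludes.

## II. Smoothing penalty functions

As in [1], the function $\phi:R\to R_+$ has the following properties:

(a1) $\phi$ is convex and continuously differentiable, with $\phi'(0)>0$;

(a2) $\phi(t)\ge t$ for $t>0$;

(a3) $\phi$ has a finite limit at $-\infty$;

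(a4) $\phi(t)/t\to1$ as $t\to+\infty$.

Put $\psi=\phi^p$. We assume throughout that, for some $q>0$,

(b1) $\psi$ has a locally Lipschitz derivative;

(b2) $\psi$ is $C^2$ near $-\infty$, and $\psi''(t)=O(|t|^{-q-2})$ as $t\to-\infty$.

Where stated, we also assume that the order $q$ is exact:

(b3) $|t|^{q+1}\psi'(t)\to b\in(0,\infty)$ as $t\to-\infty$.

The Chen–Harker–Kanzow–Smale (CHKS) function $\phi_2(t)=(\sqrt{t^2+4}+t)/2$ has $\psi'=p\psi/\sqrt{t^2+4}$. It satisfies (b1)–(b3) with $q=p$. The softplus function $\phi_1(t)=\log(1+e^t)$ and the functions $\phi_3,\phi_4$ of [1] have exponential tails, so they satisfy (b1) and (b2) for every $q$. So does the piecewise quadratic function $\phi_5$ of [1] when $p=1$.

Below, $c$ and $C$ are positive constants that do not depend on the iteration and may change from line to line. The function $\phi$ is nondecreasing, $\phi(0)>0$, and $\phi'(0)\le\phi'(t)\le1$ for $t\ge0$. These facts and an integration of (b2) give, for $t\ge0$,

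$$c(1+t)^{p-1}\le\psi'(t)\le C(1+t)^{p-1},\qquad 0\le\psi'(-t)\le C(1+t)^{-1-q}.\tag{1}$$

Under (b3), $\psi'$ is positive everywhere, and also $\psi'(-t)\ge c(1+t)^{-1-q}$.

We write

$$F=f_0^p,\quad w=r^p,\quad s=r\beta^{-1/p},\quad M=\frac ws,\quad\Theta=\frac{w^{2+q}}s=\beta^{1/p}r^{p(2+q)-1}.$$

The function $L_{p,1}$ has the same stationary points and local minimizers as

$$P(x)=L_{p,1}^p(x,\beta,r)=F(x)+w\sum_{i=1}^m\psi(f_i(x)/s).$$

With $V(x)=\max_if_i^+(x)$, property (a2) gives

$$P\ge F+\beta V^p.\tag{2}$$

A sequence $(\beta_k,r_k)$ is called *admissible* if $\beta_k\ge1$, $0<r_k\le1$, $r_k\to0$, and, in the case $p=1$, $\beta_k\to\infty$. We write $P_k$ for the corresponding functions, and usually omit $k$ from other symbols. For an admissible sequence, $s\le w\to0$ and

$$M(1+|t_k|/s)^{p-1}=\beta(s+|t_k|)^{p-1}\to\infty\quad\text{whenever }t_k\to0.\tag{3}$$

In particular, $M\to\infty$.

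**Algorithm 2.1**

Step 0. Fix $0<\rho<1<\tau$. Put $\beta_0=r_0=1$ and $k=0$.

Step 1. Find a local minimizer $x^k$ of $P_k$.

Step 2. Put $r_{k+1}=\rho r_k$ if $\|f^+(x^k)\|\le r_k$, and $r_{k+1}=r_k$ otherwise. Put $\beta_{k+1}=\beta_k$ if $x^k$ is feasible, and $\beta_{k+1}=\tau\beta_k$ otherwise.

Step 3. Increase $k$ by one and return to Step 1.

**Remark 2.1** This is Algorithm 2.1 of [1] with local minimizers in place of global ones. The choice $p=1$, $\rho=1/2$, $\tau=2$ corresponds to Algorithm 4.1 of [1].

## III. Convergence

### A. Preparation

Let $\bar x$ be feasible. Denote by $J_0$ the set of *biactive* indices, those with $G_j(\bar x)=H_j(\bar x)=0$. Denote by $J_G$ the set of indices with $G_j(\bar x)=0<H_j(\bar x)$, and define $J_H$ symmetrically. Let $z_1,\dots,z_N$ be those of the functions $-g_i,G_j,H_j$ that vanish at $\bar x$. We call them *active*, and the remaining ones *inactive*.

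**Definition 3.1** MPCC-LICQ holds at $\bar x$ if the vectors $\nabla z_a(\bar x)$ are linearly independent.

In this case we complete $z_1,\dots,z_N$ to a $C^2$ coordinate system near $\bar x$.

**Definition 3.2** [11] The point $\bar x$ is *weakly stationary* if

$$\nabla F(\bar x)=\sum_a\bar y_a\nabla z_a(\bar x),$$

where the multipliers of the functions $-g_i$ are nonnegative. Write $\bar\mu_j,\bar\nu_j$ for the multipliers of $G_j,H_j$. A weakly stationary point is

- *C-stationary* if $\bar\mu_j\bar\nu_j\ge0$ for all $j\in J_0$;
- *M-stationary* if, for each $j\in J_0$, either $\bar\mu_j\bar\nu_j=0$ or $\bar\mu_j,\bar\nu_j>0$;
- *S-stationary* if $\bar\mu_j,\bar\nu_j\ge0$ for all $j\in J_0$.

Using $f_0$ instead of $F$ only rescales the multipliers by a positive number. Under MPCC-LICQ the multipliers are unique, and every local solution is S-stationary [11].

At a point $x$ we define

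$$\begin{aligned}\lambda_i&=M\psi'(g_i/s),&\pi_j&=M\psi'(G_jH_j/s),\\ \mu_j&=M\psi'(-G_j/s)-\pi_jH_j,&\nu_j&=M\psi'(-H_j/s)-\pi_jG_j.\end{aligned}$$

Then $0\le\pi_j\le CM$, and

$$\nabla P=\nabla F+\sum_i\lambda_i\nabla g_i-\sum_j(\mu_j\nabla G_j+\nu_j\nabla H_j).\tag{4}$$

We call $\lambda_i,\mu_j,\nu_j$ the estimates of $-g_i,G_j,H_j$, and write $y_a$ for the estimate of $z_a$ at $x^k$.

**Lemma 3.1** Let the parameters be admissible, and let $x^k\to\bar x$, where $\bar x$ is feasible and satisfies MPCC-LICQ. Suppose that

$$\nabla P_k(x^k)=\sum_a\hat y_a\nabla z_a(x^k),$$

where $\hat y_a=\hat y_a^k$ is zero unless $z_a$ belongs to a biactive pair. Then:

(i) $\bar x$ is weakly stationary, $y_a+\hat y_a\to\bar y_a$, and the estimates of the inactive functions are $O(w)$.

(ii) $G_j(x^k)=O(s)$ for $j\in J_G$, $H_j(x^k)=O(s)$ for $j\in J_H$, and $g_i(x^k)<0$ for all $i$ and large $k$.

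(iii) If $\hat y=0$, then $G_j(x^k),H_j(x^k)>0$ for $j\in J_0$ and large $k$.

**Proof.** For an inactive $g_i$, (1) gives $\lambda_i=O(ws^q)$. Let $j\in J_G$, omit the index $j$, and put $u=G/s$. The first term of $\nu$ is $O(ws^q)$, and

$$\mu=M[\psi'(-u)-H\psi'(uH)].$$

Since $H$ has a positive limit, (1) provides $T$ such that, for $|u|\ge T$, one term in the bracket is at least twice the other. In that case

$$|\mu|\ge\pi H/2,\qquad|\mu|\ge cM(1+|u|)^{p-1},\tag{5}$$

so $|\pi G|\le2|\mu G|/H=o(|\mu|)$. If $|u|<T$, then $|\pi G|=w|u|\psi'(uH)=O(w)$. In both cases $\nu=O(w)+o(|\mu|)$. The same argument applies to $J_H$.

By (4) and MPCC-LICQ, $\|y+\hat y\|\le C+o(\|y+\hat y\|)$. Thus $y+\hat y$ is bounded. Now (3) and (5) show that $|u|<T$ for large $k$, so all inactive estimates are $O(w)$. Passing to the limit in (4) proves (i). If an active $g_i$ were nonnegative along a subsequence, (1) and (3) would give $\lambda_i\to\infty$. This proves (ii).

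Let $j\in J_0$, and suppose that $t=-G/s\ge0$ along a subsequence. By (1), $\psi'(v)\le C(1+|v|)^{p-1}$ for all $v$. Also $1+t|H|\ge|H|(1+t)$ when $|H|\le1$. Hence

$$|\pi H|\le CM|H|^p(1+t)^{p-1}.$$

Since $H\to0$, it follows that $\mu\ge cM(1+t)^{p-1}\to\infty$. This contradicts (i) when $\hat y=0$. So $G>0$ for large $k$, and likewise $H>0$. ■

### B. Convergence

The second part of the next proof adapts the usual second-order test along the hyperbola $G_jH_j=\text{const}$, as in [4], [5].

**Theorem 3.1** Let the parameters be admissible, with $\Theta_k\to0$. Suppose that stationary points $x^k$ of $P_k$ converge to a feasible point $\bar x$ satisfying MPCC-LICQ. Then $\bar x$ is C-stationary. If the $x^k$ are local minimizers, then $\bar x$ is M-stationary.

**Proof.** Fix $j\in J_0$ and omit the index. By Lemma 3.1, $G,H>0$ and $(\mu,\nu)\to(\bar\mu,\bar\nu)$. Suppose that $\bar\mu<0$. Then $\pi H\ge c$. Since $\pi\le CM$, we obtain

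$$H\ge c/M,\qquad H/s\ge c/w,\qquad M\psi'(-H/s)\le CMw^{1+q}=C\Theta.\tag{6}$$

Thus $\nu\le C\Theta$ and $\bar\nu\le0$. Together with the symmetric statement, this proves C-stationarity.

Now let the $x^k$ be local minimizers, and suppose that $\bar\mu,\bar\nu<0$. Then (6) holds for both $G$ and $H$. Consider the surface through $x^k$ on which all coordinates except $G_j,H_j$ are constant. Let $R_k$ be $P_k$ without the three penalty terms of the pair $j$, viewed on this surface as a function of $(G_j,H_j)$.

Near $\bar x$, the gradient of $R_k$ has a Lipschitz constant independent of $k$, for the following reasons.

- The function $F$ is $C^2$.
- The terms of the other active functions, and of the other biactive products, are constant.
- The term of an inactive function has first and second derivatives $O(ws^q)$, by (1) and (b2).
- The product term of $j'\in J_G$ is $w\psi(uH_{j'})$, where $u$ is constant on the surface and bounded in $k$ by Lemma 3.1(ii). So (b1) applies. The same holds for $J_H$.

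By stationarity, $\nabla R_k=(\mu,\nu)$ at $x^k$.

Let $\omega(\alpha)$ be the value of $P_k$ at the point $(Ge^\alpha,He^{-\alpha})$ of the surface. The product term of the pair $j$ is constant on this curve. With $u=G/s\ge c/w$, (1) and (b2) give

$$\frac{d^2}{d\alpha^2}\,w\psi(-ue^\alpha)\Big|_{\alpha=0}\le Cwu^{-q}=CGMu^{-1-q}\le C\Theta G.$$

The analogous bound holds for $H$. Consequently

$$\limsup_{\alpha\to0}\frac{\omega(\alpha)+\omega(-\alpha)-2\omega(0)}{\alpha^2}\le(\mu+CG+C\Theta)G+(\nu+CH+C\Theta)H.$$

The right side is negative for large $k$, which contradicts local minimality. ■

To reach S-stationarity we use a strong second-order condition instead of strict complementarity. Put $\ell=F-\sum_a\bar y_az_a$. The condition is

(SC) $d^T\nabla^2\ell(\bar x)d>0$ for every $d\ne0$ such that $\nabla z_a(\bar x)^Td=0$ whenever $\bar y_a\ne0$.

These directions satisfy $\nabla f_0(\bar x)^Td=0$, so (SC) is the same condition for $f_0$ as for $F$.

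**Theorem 3.2** In Theorem 3.1, let the $x^k$ be local minimizers, and assume (b3) and (SC). Then $\bar x$ is S-stationary.

**Proof.** Suppose not. By Theorem 3.1 and symmetry, we may assume that $\bar\mu=\bar\mu_j<0$ and $\bar\nu=\bar\nu_j=0$ for some $j\in J_0$. Put $\Delta=\|x^k-\bar x\|$, which is positive by Lemma 3.1(iii). By (4) and Lemma 3.1(i),

$$\nabla\ell(x^k)=\sum_a(y_a-\bar y_a)\nabla z_a(x^k)+O(w).\tag{7}$$

Hence $\|y-\bar y\|\le C(\Delta+w)$.

We first bound $\Delta$ from below. Since $\mu<0$, the number $u=G/s$ satisfies $M\psi'(-u)\le\pi H\le CMH$. By (b3), $u\ge cH^{-1/(1+q)}$. By (1), $u\psi'(uH)$ is at least $cu$ if $uH\le1$, and at least $c/H$ otherwise. Therefore

$$\pi G=wu\psi'(uH)\ge cwH^{-1/(1+q)}.$$

Using (1) and $H\ge c/M$, we get

$$\frac{M\psi'(-H/s)}{\pi G}\le Cs^qH^{-q(2+q)/(1+q)}\le C\Theta^{q/(1+q)}\to0.$$

Since $H\le C\Delta$, it follows that $|\nu|\ge cw\Delta^{-1/(1+q)}$. On the other hand, $|\nu|\le C(\Delta+w)$. Thus

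$$w\le C\Delta^{(2+q)/(1+q)}=o(\Delta),\qquad\|y-\bar y\|\le C\Delta.\tag{8}$$

We claim that, at $x^k$,

$$z_a=o(\Delta)\ \text{ if }\bar y_a\ne0,\qquad(y_a-\bar y_a)z_a\le o(\Delta^2)\ \text{ for all }a.\tag{9}$$

By (8), the estimate $z_a=o(\Delta)$ implies the second assertion for that index. For the active member of a pair in $J_G\cup J_H$, we have $z_a=O(s)=o(\Delta)$. Every other $z_a$ is positive and satisfies $y_a\le M\psi'(-z_a/s)$. Hence, by (1),

$$(y_a^+)^{1/(1+q)}z_a\le CwM^{-q/(1+q)}=o(w).$$

There are three cases.

- If $\bar y_a>0$, then $z_a=o(w)=o(\Delta)$.
- If $\bar y_a=0$, then (8) gives $y_az_a\le C\Delta^{q/(1+q)}o(w)=o(\Delta^2)$.
- If $\bar y_a<0$, say $z_a=G_{j'}$ with $j'\in J_0$, then $\bar\nu_{j'}=0$ by M-stationarity. By (6), $\pi_{j'}G_{j'}\to0$, whereas $\pi_{j'}H_{j'}\ge c$. So $G_{j'}=o(H_{j'})=o(\Delta)$.

This proves (9). Let $d$ be an accumulation point of $(x^k-\bar x)/\Delta$. By (9), it is one of the directions in (SC). Take the inner product of (7) with $(x^k-\bar x)/\Delta^2$, and use

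$$\nabla z_a(x^k)^T(x^k-\bar x)=z_a(x^k)+O(\Delta^2).$$

By (8) and (9), we obtain $d^T\nabla^2\ell(\bar x)d\le0$, contrary to (SC). ■

## IV. Spurious minimizers

### A. Existence

The *tightened problem* at a feasible point $\bar x$ is to minimize $f_0$ subject to $g_i\le0$ for all $i$, with every active $G_j$ and $H_j$ fixed at zero. Its KKT conditions at $\bar x$ are those of weak stationarity. It ignores all feasible directions that move a biactive pair.

Assume (b3), and put

$$h=\big(b/\psi'(0)\big)^{1/(2+q)}s^{(1+q)/(2+q)},\qquad\chi=\psi'(0)Mh=c_1\Theta^{1/(2+q)},$$

where $c_1>0$ depends only on $\psi$. As $s\to0$, we have $h\to0$, $h/s\to\infty$ and $h^2/s\to0$. Moreover $b(s/h)^{1+q}=\psi'(0)h$. Hence, if $(G_j,H_j)=h(\xi,\eta)$, then

$$\frac{(\mu_j,\nu_j)}{\chi}\longrightarrow(\xi^{-1-q}-\eta,\ \eta^{-1-q}-\xi)=-\nabla E(\xi,\eta)\tag{10}$$

uniformly on compact subsets of $(0,\infty)^2$, where

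$$E(\xi,\eta)=\frac{\xi^{-q}+\eta^{-q}}q+\xi\eta.$$

The sublevel sets of $E$ in $(0,\infty)^2$ are compact. Its only stationary point is $(1,1)$, where the Hessian has eigenvalues $q$ and $q+2$. We can therefore fix a closed disc $D\subset(0,\infty)^2$ centered at $(1,1)$, and $c_2>0$, such that

$$\nabla E^T\mathbf n\ge c_2\quad\text{on }\partial D,\tag{11}$$

where $\mathbf n$ is the outward unit normal.

**Theorem 4.1** Assume (b3). Let the parameters be admissible, with $\theta=\liminf\Theta_k\in(0,\infty]$. Let the feasible point $\bar x$ satisfy MPCC-LICQ and be a strict local minimizer of its tightened problem. If $\theta<\infty$, assume also that

$$\|(\bar\mu_j,\bar\nu_j)\|<c_1c_2\,\theta^{1/(2+q)}\quad\text{for }j\in J_0.\tag{12}$$

Then, for large $k$, the functions $P_k$ have local minimizers $x^k\to\bar x$ with $(G_j(x^k),H_j(x^k))\in h_kD$ for all $j\in J_0$.

**Proof.** Let $B$ be a small closed ball centered at $\bar x$, and put

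$$Z=\{x\in B: G_j(x)=H_j(x)=0\text{ for }j\in J_0\}.$$

For $x\in Z$, form $x'$ by setting to zero the coordinates $G_j$ for $j\in J_G$, the coordinates $H_j$ for $j\in J_H$, and the positive coordinates $g_i$. Then $x'$ is feasible for the tightened problem, and $\|x-x'\|\le CV(x)$. So $F(x)\ge F(x')-C_0V(x)$ for a constant $C_0>0$.

If $p=1$, put $\beta_*=2C_0$. If $p<1$, put $\beta_*=1$ and shrink $B$ so that $C_0V\le V^p/2$ on $B$. In both cases $\beta_k\ge\beta_*$ for large $k$, and

$$F(x)+\beta_*V(x)^p\ge F(x')+\tfrac12\beta_*V(x)^p.$$

Thus, for $B$ small enough, $\bar x$ is the unique minimizer of $F+\beta_*V^p$ on $Z$.

Let $x^k$ minimize $P_k$ on the compact set

$$K_k=\{x\in B:(G_j(x),H_j(x))\in h_kD\text{ for }j\in J_0\}.$$

For large $k$, this set contains the point $\hat x^k$ obtained from $\bar x$ by changing each biactive pair of coordinates to $(h_k,h_k)$. Since $h^2/s\to0$, all the numbers $f_i(\hat x^k)/s$ are bounded above. So $P_k(\hat x^k)\to F(\bar x)$, and (2) gives

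$$F(x^k)+\beta_*V(x^k)^p\le F(\bar x)+o(1).$$

Every accumulation point of $\{x^k\}$ lies in $Z$. Hence $x^k\to\bar x$, and the constraint $x\in B$ is eventually inactive.

In our coordinates, the other constraints of $K_k$ form a product of discs. The optimality conditions therefore give the hypothesis of Lemma 3.1. The components of $\hat y$ for the pair $j$ are $-\sigma_j\mathbf n_j$ with $\sigma_j\ge0$ if the pair lies on $h_k\partial D$, and zero otherwise.

Suppose that some pair lies on $h_k\partial D$ for infinitely many $k$. By (10) and (11), along these $k$,

$$\big[(\mu_j,\nu_j)-\sigma_j\mathbf n_j\big]^T\mathbf n_j\le-(c_2-o(1))\,c_1\Theta_k^{1/(2+q)}.$$

By Lemma 3.1(i), the vector in brackets tends to $(\bar\mu_j,\bar\nu_j)$. This is impossible if $\theta=\infty$, and it contradicts (12) otherwise. Thus $x^k$ is an interior point of $K_k$ for large $k$, and so it is an unconstrained local minimizer. ■

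For convex data we can now identify the limits exactly on both sides of the threshold.

**Corollary 4.1** Assume (b3), $r_k\to0$ and $\beta_k\to\infty$. Let $\nabla^2f_0$ be positive definite everywhere, the $g_i$ convex, and the $G_j,H_j$ affine. Let $\bar x$ be feasible and satisfy MPCC-LICQ.

(i) If $\Theta_k\to0$, then $\bar x$ is a limit of local minimizers of the $P_k$ if and only if it is a local solution of (P).

(ii) If $\Theta_k\to\infty$, then $\bar x$ is such a limit if and only if it is weakly stationary.

**Proof.** (i) Condition (SC) holds at every weakly stationary point. So a limit is S-stationary by Theorem 3.2. It then solves the convex program obtained from the tightened problem by relaxing $G_j=H_j=0$ to $G_j,H_j\ge0$ for $j\in J_0$. Near $\bar x$, the feasible set of this program contains that of (P). Hence $\bar x$ is a local solution.

Conversely, a local solution is strict, because the feasible set is a finite union of closed convex sets and $f_0$ is strictly convex. By (2) and $P_k(\bar x)\to F(\bar x)$, the minimizers of $P_k$ on a small ball converge to $\bar x$.

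(ii) Necessity is Lemma 3.1. A weakly stationary point is the unique solution of its tightened problem, which is convex with a strictly convex objective. So Theorem 4.1 applies. ■

**Example 4.1** Consider

$$\min\ 1+\sum_{j=1}^l\big[(u_j-1)^2+(v_j+1)^2\big]\quad\text{s.t.}\quad u_j\ge0,\ v_j\ge0,\ u_jv_j\le0,\quad j=1,\dots,l.$$

The weakly stationary points are the $2^l$ points at which each pair equals $(1,0)$ or $(0,0)$. At a pair $(0,0)$ the two multipliers have opposite signs. So only one of these points is C-stationary, and it is the only local solution. Under the assumptions of Corollary 4.1(ii), all $2^l$ points are limits of local minimizers. None of the $2^l-1$ wrong points is a local minimizer of the unsmoothed penalty function, since that function equals $f_0$ on the feasible set.

If $(v_j+1)^2$ is replaced by $(v_j-1)^2$, the origin is still such a limit, although it is now a strict local maximizer of (P).

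### B. The threshold for the algorithm

Step 2 chooses the parameters adaptively, and it may increase $\beta$ while keeping $r$ fixed. The next theorem shows that these steps do not affect the threshold.

**Theorem 4.2** Put $\kappa=\tau^{1/p}\rho^{\,p(2+q)-1}$.

(i) Let $\kappa<1$. Suppose that a run of Algorithm 2.1 is bounded, and that all its accumulation points are feasible and satisfy MPCC-LICQ. Then they are all M-stationary. Under (b3), those satisfying (SC) are S-stationary.

(ii) Let $\kappa\ge1$, and assume (b3). Then there is a problem in $R^2$, with the single pair $G=x_1$, $H=x_2$, for which a run of Algorithm 2.1 converges to a feasible point that satisfies MPCC-LICQ and is not C-stationary.

**Proof.** (i) Call step $k$ *frozen* if $\|f^+(x^k)\|>r_k$. If $r_k$ did not tend to zero, all late steps would be frozen with the same $r_k$. This would produce an infeasible accumulation point. So $r_k\to0$.

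Suppose that $p=1$ and $\beta_k$ is bounded. The multipliers $\beta_k\phi'(f_i(x^k)/s)$ are then bounded and nonnegative. Along a convergent subsequence they tend to zero for the constraints that are inactive at the limit. Each accumulation point is thus a KKT point of (P), and hence S-stationary.

In all other cases the parameters are admissible. By Theorems 3.1 and 3.2, it suffices to prove that $\Theta_k\to0$. We have $\Theta_{k+1}=\tau^{1/p}\Theta_k$ at a frozen step, and $\Theta_{k+1}\le\kappa\Theta_k$ at every other step. So it is enough to show that $\Theta_k\to0$ along the frozen steps, if there are infinitely many. In that case $\beta_k\to\infty$ and $s=o(r)$.

Take any subsequence of frozen steps along which $x^k$ converges. By Lemma 3.1, all violations except those of the biactive products are $O(s)$. After passing to a further subsequence, a fixed biactive pair therefore satisfies $GH\ge cr$ and, by symmetry, $0<G\le H$. Put $t=GH/s$ and $u=G/s$. Then $t\to\infty$, and (1) gives

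$$-\mu G=w[t\psi'(t)-u\psi'(-u)]\ge cwt^p=c\beta(GH)^p.$$

Since $\mu$ is bounded and $G\le(GH)^{1/2}$, we obtain $\beta\le C(GH)^{1/2-p}$. This forces $p>1/2$, and then $\beta\le Cr^{1/2-p}$. Hence

$$\Theta\le Cr^{\,pq+(2p-1)^2/(2p)}\to0.$$

Every subsequence of frozen steps has a further subsequence of this kind, which proves (i).

(ii) Take $f_0=1+\varepsilon[(x_1-1)^2+(x_2+1)^2]$. At the origin, MPCC-LICQ holds and the tightened problem has a single feasible point. The multipliers have opposite signs and are $O(\varepsilon)$.

For $\beta_k=\tau^k$ and $r_k=\rho^k$, we have $\Theta_k=\kappa^k\ge1$. So Theorem 4.1 applies for small $\varepsilon>0$, and gives local minimizers $x^k\in h_kD$ for $k\ge k_0$. Since $h^2=o(s)$, we may enlarge $k_0$ so that $0<\|f^+(x^k)\|\le r_k$ for $k\ge k_0$.

It remains to supply the first $k_0$ iterates. Choose a small closed disc $U$ in the open positive quadrant with three properties:

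- $U$ contains no $x^k$ with $k\ge k_0$;
- $x_1x_2\le r_{k_0}$ on $U$;
- each of $P_0,\dots,P_{k_0-1}$ varies by less than $1/2$ on $U$.

Subtract from $F$ a smooth function supported in the interior of $U$, with values in $[0,1/2]$ and value $1/2$ at the center. The new $F$ is at least $1/2$, so it defines a valid objective $F^{1/p}$. This objective is unchanged near the feasible set and near each $x^k$ with $k\ge k_0$.

Each new $P_k$ with $k<k_0$ has a local minimizer inside $U$, which we take as $x^k$. At every step we now have $0<\|f^+(x^k)\|\le r_k$. So Step 2 generates exactly $\beta_k=\tau^k$ and $r_k=\rho^k$, and the run converges to the origin. ■

**Remark 4.1** For $\phi_1,\phi_3,\phi_4$, the order $q$ can be taken as large as we wish. So part (i) applies to all $p$, $\rho$ and $\tau$. For the CHKS function, $q=p$, and $\kappa<1$ becomes

$$\tau<\rho^{-p(p^2+2p-1)}.$$

| $p$ | Exact condition on $\rho,\tau$ for CHKS |
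|---|---|
| $1$ | $\tau<\rho^{-2}$ |
| $1/2$ | $\tau<\rho^{-1/8}$ |
| $p\le\sqrt2-1$ | never satisfied |

With $\rho=1/2$ and $\tau=2$, the condition is $p^3+2p^2-p>1$, that is, $p>0.8019\ldots$ If $p<\sqrt2-1$, then $\Theta_k\to\infty$ for every admissible sequence, so no other admissible update rule removes the spurious minimizers.

Finally, we show in the simplest case that a warm-started continuous descent method, such as the gradient flow, cannot leave the well.

**Proposition 4.1** Let (P) be a problem in $R^2$ whose only constraints are those of the pair $G=x_1$, $H=x_2$, with an arbitrary objective. Assume (b3), $\kappa>1$, $\beta_k=\tau^k$ and $r_k=\rho^k$. Then the following holds for all large $k$. Suppose that $x^k\in h_kD$, and that a stationary point $x^{k+1}$ of $P_{k+1}$ is joined to $x^k$ by a continuous path on which $P_{k+1}\le P_{k+1}(x^k)$. Then $x^{k+1}\in h_{k+1}D$.

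**Proof.** Put

$$E_k(\zeta)=E(1,1)+\frac{P_k(h_k\zeta)-P_k(h_k,h_k)}{\chi_kh_k}.$$

Since $\chi_k\to\infty$, (4) and (10) show that $E_k\to E$ and $\nabla E_k\to\nabla E$ uniformly on compact subsets of $(0,\infty)^2$.

The ratio $\vartheta=h_k/h_{k+1}$ is constant. Let $S$ be the compact set on which $E\le1+\max_{\vartheta D}E$. For large $k$, the values of $E_{k+1}$ on $\partial S$ exceed all its values on $\vartheta D$, and $E_{k+1}$ has no stationary point in $S\setminus D$. After division by $h_{k+1}$, the path starts in $\vartheta D$. It therefore stays in $S$ and ends in $D$. ■

For large $k$, the points of $h_kD$ have violation in $(0,r_k]$, so Step 2 continues the same parameter sequence. A run of this kind that enters $h_kD$ at a late step thus converges to the origin, whatever the objective is.

## V. Conclusion

Under (b1)–(b3) and MPCC-LICQ, the quantity $\beta^{1/p}r^{p(2+q)-1}$ separates two behaviors of the smoothing penalty functions of [1]. When it tends to zero, feasible limits of local minimizers are M-stationary, and S-stationary under (SC). When it tends to infinity, every strict local minimizer of a tightened problem is a limit as well. For the adaptive algorithm the exact condition is $\tau^{1/p}\rho^{p(2+q)-1}<1$, and smoothing functions with exponential tails satisfy the positive result for all update factors.

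The failure concerns local solution of the subproblems, and does not contradict the theorems of [1]. Feasibility of the accumulation points is an assumption in Theorem 4.2(i). Problems without MPCC-LICQ, and the function $\phi_5$ with $p<1$, are not covered.
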